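\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\large\bf RANDOMIZED LOCALIZATION OF ALL ZEROS OF A POLYNOMIAL\\ TO FIXED ACCURACY IN $\OO(n)$ OPERATIONS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a randomized algorithm that locates all $n$ zeros of an arbitrary complex polynomial, counted with multiplicity, with an error of at most $\eps$ times their largest modulus. It uses $\OO(n\log(1/\eps)+\eps^{-A})$ operations, where $A$ is an absolute constant, and fails with probability at most $\eps$. The $k$th smallest modulus, for any one prescribed $k$, is obtained with relative error $\eps$ on the same terms. Operations are counted in exact real arithmetic, with elementary functions at unit cost. For fixed $\eps$ the count is linear in $n$, which is optimal and of the same order as for the classical bounds of Cauchy and Pellet.
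\vskip 0.15cm
\noindent{\bf Key words:} polynomial zeros, Cauchy, Pellet, arithmetic complexity, randomized algorithm
\vskip 0.15cm
\noindent{\bf AMS(MOS) subject classification:} 12D10, 30C15, 65H04, 68W20
\end{abstract}

\section{Introduction}

Let $p(z)=a_nz^n+\dots+a_1z+a_0$ have complex coefficients, with $a_n=1$ and $n\ge2$, and let its zeros $z_1,\dots,z_n$ have moduli $r_1\le\dots\le r_n$. The following two theorems give information about these zeros at very little cost.

\begin{theorem}
{\bf (Cauchy's theorem)} (\cite[Th.~(27,1)]{Marden})
If $x>0$ and $x^n\ge\sum_{j<n}|a_j|x^j$, then $r_n\le x$.
\end{theorem}

\begin{theorem}
{\bf (Pellet's theorem)} (\cite[Th.~(28,1)]{Marden})
If $x>0$, $1\le k<n$, and $|a_k|x^k>\sum_{j\ne k}|a_j|x^j$, then $r_k<x<r_{k+1}$.
\end{theorem}

Both conditions can be checked in $\OO(n)$ operations, but the first can overestimate $r_n$ by a factor of order $n$, and the second often misses gaps between the moduli. Melman \cite{Melman} obtained more sensitive results within the same budget by squaring the companion matrix $C(p)$. They bound $r_n$ and, in favorable cases, isolate one or two zeros, although the loss of a factor of order $n$ persists (Section~5). This raises the question of how much can be learned about the zeros of an arbitrary polynomial in $\OO(n)$ operations.

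We show that, if a small probability of failure is allowed, this budget suffices to find all of them to any fixed accuracy. With $\OO(n\log(1/\eps)+\eps^{-A})$ operations and with probability at least $1-\eps$, we obtain $n$ points that can be matched one to one with the zeros at distances at most $\eps r_n$ (Theorem~\ref{main}). On the same terms we obtain any prescribed $r_k$ within a factor $1+\eps$ (Theorem~\ref{moduli}). Nothing is assumed about the separation, multiplicity, or conditioning of the zeros, or about the size of the coefficients.

An \emph{operation} is an exact arithmetic operation or comparison on real numbers, an evaluation of $\exp$, $\log$, $\sin$ or $\cos$ at a real number, or the drawing of a uniform random number in $[0,1]$. Rounding to an integer is done by bisection. We make no claim about bit complexity or rounding errors, and the algorithms do not certify their output.

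To our knowledge, no linear bound has been published even for estimating $r_n$ within a constant factor. Tur\'an's power sum test \cite{Turan}, root squaring \cite{Schoenhage}, and the root-finders built on such tools \cite{BSSY,Pan00,Pan02} all require products of polynomials of degree comparable to $n$. The zeros inside a circle centered at the origin can be counted in $\OO(n)$ operations when the circle is known to stay well away from them, by discretizing a contour integral after reduction modulo a binomial \cite{PT,Schoenhage}. Pan \cite{Pan23} avoids this assumption by choosing the radius at random, with a number of nodes that grows with the number of nearby zeros. We use both of these devices.

Our approach rests on the fact that the zeros are given by the Laplacian of $\log|p|$, so that they can be counted by sampling $\log|p|$ at random points, as in the work of Tao and Vu \cite{TV} on random polynomials. On a small disc, $\log|p|$ is a harmonic function plus a term controlled by the number of nearby zeros. A few values of $p$ either show that there are many zeros nearby, in which case a rough count is enough, or they halve the uncertainty in $\log|p|$. About $\log n$ such rounds may be needed, while a single ordinary evaluation of $p$ already costs order $n$. The main new point is that each round makes further evaluations cheaper: for fixed $\eps$, a value in round $j$ costs only $n2^{-j}j^{\OO(1)}$ operations.

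We will need two more classical results. Define $0\le\tau_1\le\dots\le\tau_n$ by
\[
\max_j|a_j|x^j=\prod_{k=1}^n\max\{x,\tau_k\}\qquad(x>0).
\]
These numbers are computed in $\OO(n)$ operations from the Newton polygon, i.e., the upper convex hull of the points $(j,\log|a_j|)$ with $a_j\neq0$.

\begin{theorem}\label{ostrowski}
{\bf (Ostrowski's theorem)} (\cite{Ostrowski})
For $1\le k\le n$, $\;\tau_k/(2n)\le r_k\le2n\tau_k$.
\end{theorem}

\begin{theorem}\label{minmod}
{\bf (Minimum modulus theorem)} (\cite[Ch.~I, Th.~11]{Levin})
Let $\Phi$ be analytic with $|\Phi|\le M$ on $|\zeta|\le2eR$, let $\Phi(0)=1$, and let $0<\eta\le1$. Then
\[
\log|\Phi(\zeta)|\ge-\Bigl(2+\log\frac{3e}{2\eta}\Bigr)\log M
\]
for all $|\zeta|\le R$ outside a family of discs whose radii sum to at most $4\eta R$.
\end{theorem}

Section~2 contains the evaluation method. We treat the moduli in Section~3 and the zeros themselves in Section~4, and compare the results with earlier ones in Section~5.

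\section{Preliminaries}

We write $D(c;r)$ for the closed disc with center $c$ and radius $r$. The constants $A,A_1,A_2,\dots$ and those implied by $\OO$ are absolute. The letter $q$ always denotes a power of two, and $\omega=e^{2\pi\ii/q}$. A discrete Fourier transform of length $q$ costs $\OO(q\log q)$ operations, and multiplication or division with remainder in degree $K$ costs $\OO(K\log2K)$ (see \cite{GG}). Our algorithms are analyzed on the event that all their random estimates succeed. They are stopped if they exceed their budget or attempt an undefined operation.

Writing $p(z)=\sum_{i<q}z^ip_i(z^q)$, we have
\begin{equation}\label{rem}
p(z)\bmod(z^q-c^q)=\sum_{i<q}p_i(c^q)\,z^i .
\end{equation}
This remainder agrees with $p$ at the points $c\omega^l$. For $q=2$, the polynomials $p_0$ and $p_1$ make up the first column of the matrix polynomial associated with $C^2(p)$ in \cite{Melman}. We will use values of $q$ up to a constant fraction of $n$.

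\begin{lemma}\label{basic}
{\bf (a)} A polynomial of degree at most $N$ can be evaluated at $K$ points in $\OO(N\log2K+K^2)$ operations.

\noindent{\bf (b)} The remainders (\ref{rem}) for $K$ values of $c$ can be computed in $\OO(n\log2K+qK^2)$ operations. For each $c$, all those with $q/2,q/4,\dots$ in place of $q$ then follow in $\OO(q)$ operations.
\end{lemma}

\begin{proof}
For (a), form the monic polynomial of degree $K$ that vanishes at the points, reduce modulo it $K$ coefficients at a time, and apply Horner's rule to the remainder. For (b), apply (a) to each $p_i$, and note that $z^{q/2}-c^{q/2}$ divides $z^q-c^q$.
\end{proof}

The next lemma is the main tool. Suppose that $\log|p|$ exceeds a known harmonic polynomial by at most $B$ on a disc. Then a remainder whose length is proportional to $B$ suffices to evaluate $p$ throughout a slightly smaller disc.

\begin{lemma}\label{eval}
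Let $0<|c|\le2$, let $R,g>0$ with $R+2g\le1$, and let $H\ge B\ge1/g$. Let $h$ be a polynomial of degree at most $d$, where $d\ge1$, such that
\[
|h|\le H\quad\text{and}\quad|p|\le e^B|e^h|\qquad\text{on }D(c;R+2g),
\]
and let $q\ge512B/g^2$. Given these parameters, $h$, the remainder (\ref{rem}), and a point $x\in D(c;R)$, one can compute a number $\tilde p$ with
\[
|\tilde p-p(x)|\le e^{-B}|e^{h(x)}|
\]
in $\OO\bigl(q\,(d+\log^2(2H/B))\bigr)$ operations.
\end{lemma}

\begin{proof}
\emph{A weight that imitates $e^{-h}$.} Put
\[
m=\Bigl\lceil\frac{qgB}{76H}\Bigr\rceil,\quad
\kappa=\Bigl\lceil\frac{2H^2}{mB}\Bigr\rceil,\quad
w(z)=\Bigl(1-\frac{h(z)}{m\kappa}\Bigr)^{\kappa},\quad
W(z)=\prod_{i=0}^{m-1}w(\omega^iz).
\]
Then $1\le m\le q$ and $\kappa\le2(H/B)^3$. Let $z\in D(c;R+g)$ and $0\le i<m$. Since $|z|\le3$,
\[
|\omega^iz-z|\le6\pi(m-1)/q\le gB/(4H)\le g/4 .
\]
Cauchy's estimate gives $|h'|\le2H/g$ on $D(c;R+3g/2)$, so $|h(\omega^iz)-h(z)|\le B/2$. The number $t=h(\omega^iz)/(m\kappa)$ has modulus at most $1/2$, so $|\log(1-t)+t|\le|t|^2$. Over the $m\kappa$ factors of $W$ these last errors add up to at most $H^2/(m\kappa)\le B/2$. Hence
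\begin{equation}\label{weight}
\bigl|\,\log|W|+\re h\,\bigr|\le B\qquad\text{on }D(c;R+g).
\end{equation}
In particular, $|pW|\le e^{2B}$ on this disc, and $w$ has no zeros in it.

\emph{Interpolation.} Let $L=\lceil10B/g\rceil\le q$, $x_l=c\omega^l$, and $\Pi(z)=\prod_{l=0}^{L-1}(z-x_l)$. These $L$ nodes are distinct and lie within $4\pi(L-1)/q\le g/4$ of $c$. If $x$ is a node, we simply evaluate the remainder. Otherwise, the polynomial that interpolates $pW$ at the nodes takes at $x$ the value
\[
I=\Pi(x)\sum_{l<L}\gamma_l\,p(x_l),\qquad\gamma_l=\frac{W(x_l)}{\Pi'(x_l)(x-x_l)} .
\]
On the circle $|z-c|=R+g$ we have
\[
\frac{|x-x_l|}{|z-x_l|}\le\frac{R+g/4}{R+3g/4}\le1-\frac g2 .
\]
Hermite's error formula on this circle therefore gives
\[
|p(x)W(x)-I|=\Bigl|\frac1{2\pi\ii}\oint\frac{\Pi(x)\,p(z)W(z)}{\Pi(z)(z-x)}\,dz\Bigr|\le g^{-1}e^{2B-gL/2}\le e^{-2B}.
\]
By (\ref{weight}), $\tilde p=I/W(x)$ has the required accuracy. If $\sum_{k<q}b_kz^k$ is the remainder, then
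\[
I=\Pi(x)\sum_{k<q}b_ky_k,\qquad\text{where}\quad y_k=\sum_{l<L}\gamma_lx_l^k .
\]

\emph{A recurrence for the $y_k$.} We have the identities
\[
w(z)W(\omega z)=w(\omega^mz)W(z),\qquad(z-x_{L-1})\Pi(\omega z)=\omega^{L-1}(\omega z-x_0)\Pi(z).
\]
Evaluating the first at $x_l$ and differentiating the second at $x_l$, we find
\begin{equation}\label{pearson}
V(x_{l+1})\gamma_{l+1}=U(x_l)\gamma_l\qquad(0\le l\le L-2),
\end{equation}
where
\[
U(z)=\omega^{2-L}w(\omega^mz)(z-x_{L-1})(x-z),\qquad V(z)=w(z/\omega)(z-x_0)(x-z).
\]
Both polynomials have degree $\ell=\kappa\deg h+2$. Denote their coefficients by $U_i$ and $V_i$. Multiply (\ref{pearson}) by $x_{l+1}^k=\omega^kx_l^k$ and sum over $l$. Since $V(x_0)=U(x_{L-1})=0$, the result is
\begin{equation}\label{rec}
\sum_{i=0}^{\ell}(V_i-\omega^kU_i)\,y_{k+i}=0\qquad(k\ge0).
\end{equation}

\emph{The cost.} One value of $w$ costs $\OO(d+\log\kappa)$ operations. As $V(x_{l+1})\ne0$ in (\ref{pearson}), we obtain $\gamma_0$, the other $\gamma_l$, $W(x)$ and $\Pi(x)$ in $\OO(q(d+\log\kappa))$ operations. Since $\log^2\ell=\OO(d+\log^2(2H/B))$, it remains to compute $y_0,\dots,y_{q-1}$ in $\OO(q\log^2\ell)$ operations.

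If $\ell^2>q$, one Fourier transform does this, because $y_k=c^k\sum_l\gamma_l\omega^{lk}$. Suppose that $\ell^2\le q$. The coefficients of $U$ and $V$ then cost $\OO(q+\log\kappa)$ operations, and $y_0,\dots,y_{\ell-1}$ cost $\OO(q\log\ell)$ by Lemma~\ref{basic}(a). The later terms follow from (\ref{rec}). Its leading coefficient vanishes for at most one $k<q$, and for that $k$ we compute $y_{k+\ell}$ from its definition in $\OO(q)$ operations.

The sums $\sum_{i<\ell}U_iy_{k+i}$ and $\sum_{i<\ell}V_iy_{k+i}$ are convolutions, which we accumulate by on-line multiplication \cite{FS,vdH}. Split the sequence into blocks of length $\ell$. The contribution of one block to the sums needed in the next takes two polynomial products. Within a block, compute the first half recursively, add its contribution to the sums for the second half by two products of the corresponding length, and then compute the second half recursively. Each of the $\OO(q/\ell)$ blocks costs $\OO(\ell\log^2\ell)$ operations, which completes the proof.
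\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item The values $p(x_l)$ are never formed. Computing them by a Fourier transform would introduce a factor $\log q$, which is too much when $q$ is comparable to $n$. The purpose of the weight $W$ is to replace that factor by one that depends only on $d$ and $H/B$.
\item The passage from (\ref{pearson}) to (\ref{rec}) is the usual derivation of a moment recurrence from a discrete Pearson equation in the theory of orthogonal polynomials.
\end{itemize}

\section{Cauchy-like results}

For $k=n$, the following theorem provides an upper bound on the zeros that is sharp within a factor $1+\eps$. For two consecutive values of $k$, it detects a gap between the moduli, whether or not Pellet's condition holds.

\begin{theorem}\label{moduli}
There is a randomized algorithm that, given the coefficients of a monic complex polynomial of degree $n\ge2$ whose zeros have moduli $r_1\le\dots\le r_n$, an index $k$, and $0<\eps\le1/4$, performs $\OO(n\log(1/\eps)+\eps^{-12})$ operations and, with probability at least $1-\eps$, returns a number $\tilde r$ with
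\[
r_k\le\tilde r\le(1+\eps)\,r_k .
\]
\end{theorem}

Let $N_f(s)$ be the number of zeros of $f$ with modulus at most $e^s$. The proof uses two lemmas. For $f=p$, the first compares two values of $|\det(t^qI-C^q(p))|=\prod_l|p(t\omega^l)|$.

\begin{lemma}\label{test}
Let $f$ be a nonzero polynomial of degree at most $n$ whose nonzero coefficients occupy at most $N$ consecutive places. For real $s$ and $\eta>0$, there is a randomized test, costing $\OO(N+q\log2q)$ operations, that asserts either $N_f(s+\eta)\ge k$ or $N_f(s-\eta)<k$, and whose assertion is false with probability at most $16n/(\eta q)^2$.
\end{lemma}

\begin{proof}
Dividing out a power of $z$ and adjusting $k$, we may assume that $f(0)\ne0$ and $\deg f<N$. Let $f$ have leading coefficient $b$ and zeros $\xi_i$. Define
\[
G(t)=\frac1q\sum_{l<q}\log|f(t\omega^l)|=\log|b|+\frac1q\sum_i\log|t^q-\xi_i^q|,
\qquad
J(x)=\log|b|+\sum_i\max\{x,\log|\xi_i|\}.
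\]
A value of $G$ requires one remainder and one Fourier transform. The function $J$ is convex, with right derivative $N_f$.

For $0\le y\le1$, Parseval's identity shows that the mean of $\log^2|1-ye^{\ii\theta}|$ over $\theta$ is $\frac12\sum_{j\geq1}y^{2j}/j^2\le y^2$. Hence, for uniformly distributed $\theta$,
\[
\mathbb E\,|G(e^{x+\ii\theta})-J(x)|\le\frac1q\sum_ie^{-q\,|x-\log|\xi_i||}.
\]
If $x$ is also uniformly distributed on an interval of length $\eta/2$, the right-hand side has mean at most $4n/(\eta q^2)$.

Draw $s_1\in[s-\eta,s-\eta/2]$, $s_2\in[s+\eta/2,s+\eta]$, and angles $\theta_1,\theta_2$ uniformly and independently, and put
\[
X=\frac{G(e^{s_2+\ii\theta_2})-G(e^{s_1+\ii\theta_1})}{s_2-s_1}.
\]
The corresponding difference quotient of $J$ lies between $N_f(s-\eta)$ and $N_f(s+\eta)$. By Markov's inequality, $X$ differs from it by $1/2$ or more with probability at most $16n/(\eta q)^2$. We make the first assertion if $X\ge k-1/2$, and the second otherwise.
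\end{proof}

The second lemma makes a search over many scales affordable. Let $\nu(s)$ be the number of $\tau_i\le e^s$, so that $|a_j|e^{js}$ is largest for $j=\nu(s)$.

\begin{lemma}\label{trunc}
Let $\alpha=\nu(s-23)$, $\beta=\nu(s+23)$, and $\Lambda=\Lambda(s)=\beta-\alpha+1$. Let $P$ be the sum of the terms $a_jz^j$ of $p$ with $\alpha-210\Lambda\le j\le\beta+210\Lambda$. Then
\[
N_p(s-2)\le N_P(s-1)\qquad\text{and}\qquad N_P(s+1)\le N_p(s+2).
\]
\end{lemma}

\begin{proof}
By scaling we may take $s=0$. Put $\nu=\nu(0)$ and $f(z)=p(z)/(a_\nu z^\nu)$, and let $e^{-22}\le|z|\le e^{22}$. A term of $f$ with $\alpha\le j\le\beta$ has modulus at most $e^{22(\Lambda-1)}$. By the definition of $\alpha$ and $\beta$, a term with $j=\beta+i$ or $j=\alpha-i$, $i\geq1$, has modulus at most $e^{22(\Lambda-1)-i}$. Thus $|f|\le e^{23\Lambda}$, and the terms omitted from $P$ contribute less than $e^{-184\Lambda}$ to $f$.

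The mean of $f$ on the unit circle is $1$, so $|f(z_0)|\ge1$ for some $|z_0|=1$. Apply Theorem~\ref{minmod} to $f(z_0e^\zeta)/f(z_0)$ with $R=4$ and $\eta=1/64$. Since $8e<22$ and $2+\log(96e)<8$, we get $|f(z_0e^\zeta)|\ge e^{-184\Lambda}$ for $|\zeta|\le4$, outside discs whose diameters sum to at most $1/2$. As $4+\pi^2<16$, this bound holds on two full circles $|z|=e^{s_\pm}$, with $s_-\in[-2,-1]$ and $s_+\in[1,2]$. Rouch\'e's theorem gives $N_p(s_\pm)=N_P(s_\pm)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{moduli}]
Compute the $\tau_i$. If $\tau_k=0$, then $r_k=0$. Otherwise, let $q$ be the least power of two above $A_1n^{2/3}/\eps^2$. For each $s=\log\tau_k+i$, with $i$ an integer and $|i|\le\log(2n)+4$, apply Lemma~\ref{test} with $\eta=1$ to the polynomial $P$ of Lemma~\ref{trunc}. Its assertion implies either $\log r_k\le s+2$ or $\log r_k>s-2$.

Suppose that all assertions are true. By Theorem~\ref{ostrowski}, the second is made at the smallest $s$ and the first at the largest. Two consecutive tests therefore confine $\log r_k$ to an interval of length $5$. The sum of the $\Lambda(s)$ telescopes and is at most $46n+\OO(\log n)$, so these tests cost $\OO(n+q\log q\log n)$ operations together.

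If $\log r_k$ is known to lie in an interval of length $\ell$, a test of $p$ at its midpoint with $\eta=\ell/4$ reduces the length to $3\ell/4$. After $\OO(\log(1/\eps))$ such tests, all with $\eta\ge\eps/8$, the length is at most $\eps/2$. We take $\log\tilde r$ to be the right endpoint.

The probability of a false assertion is $\OO(A_1^{-2}\eps^2n^{-1/3}\log(n/\eps))$, which is at most $\eps$ for large $A_1$. The total cost is $\OO(n\log(1/\eps)+q\log^2(n/\eps))$, and the last term is $\OO(n^{3/4}\eps^{-3})=\OO(n+\eps^{-12})$.
\end{proof}

\section{Pellet-like results}

We now locate the zeros themselves. Part (b) of the next theorem has the form familiar from the theorems of Pellet and Gershgorin, but it requires no dominant coefficient and applies to groups of any size and position.

\begin{theorem}\label{main}
There are an absolute constant $A$ and a randomized algorithm that, given the coefficients of a monic complex polynomial of degree $n\ge2$, with zeros $z_1,\dots,z_n$ of largest modulus $r_n$, and given $0<\eps\le1/4$, performs
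\[
\OO\bigl(n\log(1/\eps)+\eps^{-A}\bigr)
\]
operations and, with probability at least $1-\eps$, returns points $\tilde z_1,\dots,\tilde z_n$ and a radius $r\le\eps r_n$ for which the following holds.

\noindent{\bf (a)} After renumbering, $|\tilde z_i-z_i|\le r$ for $i=1,\dots,n$.

\noindent{\bf (b)} If $k$ of the discs $D(\tilde z_i;r)$ are disjoint from the others, their union contains exactly $k$ zeros. Every group of zeros whose distance from the remaining zeros exceeds $4\eps r_n$ is isolated in this way.
\end{theorem}

Until the end of Lemma~\ref{assemble} we assume that $r_n\le1$. Let $\sigma=1/\lceil5000/\eps\rceil$, and tile the plane by the squares $Q_c$ of side $\sigma$ whose centers $c$ have both coordinates in $\sigma(\mathbb Z+\frac12)$. Let $\Gamma$ and $\Gamma_0$ be the sets of centers with $|c|\le2$ and $|c|\le3/2$, respectively, and put $\delta=1/(160|\Gamma|)$. Note that $|\Gamma|=\OO(\eps^{-2})$ and $0\notin\Gamma$. We write $c'\sim c$ for the eight neighbors of $c$.

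Let $b$ be the quadratic B-spline, equal to $\frac34-t^2$ for $|t|\le\frac12$, to $\frac12(\frac32-|t|)^2$ for $\frac12\le|t|\le\frac32$, and to zero elsewhere. The functions
\[
\chi_c(z)=b\bigl(\re(z-c)/\sigma\bigr)\,b\bigl(\im(z-c)/\sigma\bigr)
\]
are nonnegative and sum to one. Each has a Lipschitz gradient, is a polynomial on every square, and is supported on the nine squares around $c$, hence within $3\sigma$ of $c$. With $dA$ denoting area, define
\[
\mu(c)=\sum_i\chi_c(z_i),\qquad F(c,c')=\frac1{2\pi}\int_{Q_c}\log|p|\;\Delta\chi_{c'}\,dA .
\]
Green's formula gives $\mu(c)=\frac1{2\pi}\int\log|p|\,\Delta\chi_c\,dA$. Since $\sum_{c'}\Delta\chi_{c'}=0$ on $Q_c$, it follows that
\begin{equation}\label{flow}
\mu(c)=\sum_{c'\sim c}\bigl(F(c',c)-F(c,c')\bigr).
\end{equation}
Thus $F$ acts as a flow between neighboring squares. We compute it with an error that is small compared with one plus the number of nearby zeros.

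\begin{lemma}\label{local}
In $\OO(n\log(1/\eps))+\eps^{-\OO(1)}$ operations one can compute integers $E(c)\ge0$ and numbers $\tilde F(c,c')$ such that, with probability at least $1-\eps/2$, for all $c\in\Gamma$ and $c'\sim c$,
\begin{equation}\label{data}
D(c;2\sigma)\text{ contains at least $E(c)$ zeros,}\qquad|\tilde F(c,c')-F(c,c')|\le\tfrac12\delta\,(E(c)+1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $c$, use the coordinate $\zeta=(z-c)/\sigma$, in which the zeros are $\zeta_i$, and put $u(\zeta)=\log|p(c+\sigma\zeta)|$. Let $\|\cdot\|_R$ be the $L^2$ norm with respect to area on $|\zeta|<R$. For $j\ge1$ let
\[
R_j=1+\frac1j,\qquad g_j=\frac{R_j-R_{j+1}}4=\frac1{4j(j+1)},\qquad M_j=\frac{16n}{2^j\sigma}.
\]
We enter round $j$ with a polynomial $h_j(\zeta)$ of degree $\OO(j^2)$ such that
\begin{equation}\label{inv}
h_j(0)\text{ is real}\qquad\text{and}\qquad\|u-\re h_j\|_{R_j}\le M_j .
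\end{equation}
We may take $h_1=0$. Indeed,
\begin{equation}\label{log}
\int_{|z|<4}\log^2|z|\,dA<64,
\end{equation}
so each of the $n$ terms $\log|c+\sigma\zeta-z_i|$ of $u$ has norm at most $8/\sigma$.

\emph{Description of round $j$.} Omit the index $j$ and put $v=u-\re h$. The round uses estimates of certain integrals of $v$, which will be supplied afterwards.

Take a $C^2$ function $0\le\phi\le1$, piecewise polynomial in $|\zeta|^2$, that equals $1$ for $|\zeta|\le R-3g$, vanishes for $|\zeta|\ge R-2g$, and has $\Delta\phi=\OO(g^{-2})$. Estimate
\[
X=\sum_i\phi(\zeta_i)=\frac1{2\pi}\int v\,\Delta\phi\,dA
\]
within $M/300$. If the estimate is at least $M/150$, then $X\ge M/300$, and we stop with $E(c)=\lceil M/300\rceil$. If it is smaller and $M\le1$, we stop with $E(c)=0$. In both cases the first part of (\ref{data}) holds and $M\le300(E(c)+1)$. We then compute the contribution of $\re h$ to $F(c,c')$ exactly, as the integral of a polynomial over a square, and estimate the contribution of $v$ within $\delta M/600$. This gives the second part of (\ref{data}). Note that $M>1/2$ in every round that takes place.

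If we do not stop, then $X\le M/100$, and we improve $h$. Let $R'=R-3g$, let $d=6/g$, and let $\mathcal P$ be the orthogonal projection in $L^2(|\zeta|<R')$ onto the real parts of polynomials of degree at most $d$. By (\ref{log}), the potential $\Psi=\sum_{|\zeta_i|<R'}\log|\zeta-\zeta_i|$ satisfies $\|\Psi\|_{R'}\le8X\le0.08M$. The function $v-\Psi$ is harmonic on $|\zeta|<R'$, and $(I-\mathcal P)(v-\Psi)$ involves only $\re\zeta^k$ and $\im\zeta^k$ with $k>d$. These functions are orthogonal on every disc centered at the origin. Passing from the radius $R'$ to $R'-g=R_{j+1}$ multiplies their norms by at most $(1-g/2)^d\le e^{-3}$. Therefore
\[
\|v-\mathcal Pv\|_{R_{j+1}}\le0.08M+e^{-3}\cdot1.08M<M/4 .
\]
The $2d+1$ normalized basis functions of the range of $\mathcal P$ are bounded by $\sqrt{d+1}$. We estimate the corresponding coefficients of $v$ within $M/(4\sqrt{2d+1})$ each. The resulting approximation of $\mathcal Pv$ is the real part of a polynomial with real constant term. Adding this polynomial to $h$ gives $h_{j+1}$ satisfying (\ref{inv}).

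\emph{Estimation of the integrals.} Let $\lambda=\lceil A_2j^4/\eps^3\rceil$. For large $A_2$, we have $\lambda\ge2/(\sigma g)$, and all the needs of round $j$ are met by estimating, within $M/\lambda$, at most $\lambda$ integrals $\int_\Omega v\psi\,dA$. Here $\Omega$ is the disc $|\zeta|<R-2g$, whose area lies between $\pi$ and $4\pi$, and the functions $\psi$ are fixed in advance and bounded by $\lambda$.

Draw $\lambda^6$ new independent uniform points in $\Omega$, and use $|\Omega|$ times the sample mean of $v\psi$. Given (\ref{inv}), its variance is at most $4\pi\lambda^{-4}M^2$. By Chebyshev's inequality, all sampling errors are at most $M/(2\lambda)$, except with probability $16\pi/\lambda$. Likewise,
\begin{equation}\label{size}
|v|\le\lambda^4M\quad\text{at all sample points,}
\end{equation}
except with probability $\lambda^{-2}$. Summed over all $c$ and $j$, these probabilities amount to $\OO(\eps/A_2)$, which we make at most $\eps/2$. The total error is at most $M/\lambda$, provided that the sampled values of $v$ are computed within $M/(8\pi\lambda^2)$.

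\emph{Computation of the values.} For $|\zeta|\le R-g$, the submean inequality on a disc of radius $g$ gives $v(\zeta)\le M/g$. Since $h(0)$ is real, $\|h\|_R\le\sqrt2\,\|\re h\|_R\le2\sqrt2M_1$, and the mean value property gives $|h(\zeta)|\le2M_1/g=2^jM/g$. Returning to the variable $z$, we can thus apply Lemma~\ref{eval} with $\sigma(R-2g)$ and $\sigma g/2$ in the roles of $R$ and $g$, with
\[
B=2\lambda^4M,\qquad H=2^jB,
\]
and with $q=q_j$, the least power of two above $512\lambda^2B$. One evaluation costs $\OO(j^2q_j)=\OO(j^2\lambda^6M)$ operations. By (\ref{size}), $|p|\ge e^{-B/2}|e^h|$ at the sample points, so $p$ is obtained with relative error at most $e^{-B/2}\le e^{-\lambda^4/2}$. This is more than enough.

\emph{The cost.} Apart from the preparation of the remainders, round $j$, carried out in this way for all $c\in\Gamma$, costs at most
\[
A_3(j/\eps)^{A_3}\,n\,2^{-j}
\]
operations, and we may assume that this expression also bounds $|\Gamma|^2q_j$. Choose $j_0=\OO(\log(1/\eps))$ so that it is at most $n2^{-j/2}$ for all $j>j_0$. These rounds then cost $\OO(n)$ together. They all have $q_j\le n/|\Gamma|^2$, so Lemma~\ref{basic}(b), applied with the largest of these $q_j$, supplies all their remainders in $\OO(n\log(1/\eps))$ operations.

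For the rounds $j\le j_0$ we use exact values instead. The distribution of the sample points depends only on $c$ and $j$, so all $\eps^{-\OO(1)}$ of them can be drawn at the start. By Lemma~\ref{basic}(a), evaluating $p$ at them costs $\OO(n\log(1/\eps))+\eps^{-\OO(1)}$ operations. The remaining work in these rounds is $\eps^{-\OO(1)}$.
\end{proof}

The errors in (\ref{data}) can be far larger than one. The next lemma shows that the data nevertheless account for every single zero.

\begin{lemma}\label{assemble}
From data satisfying (\ref{data}) one can compute, in $\OO(n)+\eps^{-\OO(1)}$ operations, $n$ points that can be matched one to one with the zeros at distances at most $2002\sigma$.
\end{lemma}

\begin{proof}
\emph{A mass distribution consistent with the data.} Round the $\tilde F(c,c')$ to the nearest multiples of $\delta$. We look for numbers $F'(c,c')$, for $c\in\Gamma$ and $c'\sim c$, such that the masses $\mu'(c)$, $c\in\Gamma_0$, defined from them as in (\ref{flow}), satisfy
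\[
\mu'\ge0,\qquad\mu'(\Gamma_0)=n,\qquad\mu'(D(c;5\sigma))\ge E(c),\qquad|F'(c,c')-\tilde F(c,c')|\le\delta(E(c)+1)
\]
for all $c\in\Gamma$ and $c'\sim c$. The true $F$ and $\mu$ satisfy these conditions. They form a system of $\OO(\eps^{-2})$ linear inequalities whose coefficients are rational with $\OO(\log(n/\eps))$ bits, since $F=\OO(n/\sigma)$. A feasible rational system can be solved in time polynomial in its bit length \cite{Khachiyan}. We thus find $\mu'$ in $(\eps^{-1}\log n)^{\OO(1)}\le\OO(n)+\eps^{-\OO(1)}$ operations.

\emph{Comparison with the zeros.} Let $Z$ be a nonempty collection of zeros, counted with multiplicity. For $t\le26$, let $S_t\subset\Gamma_0$ be the set of centers within $t\sigma$ of $Z$, and let $E_t$ be the largest $E(c)$ with $|\dist(c,Z)-t\sigma|\le2\sigma$. When (\ref{flow}) is summed over $S_t$, only pairs with exactly one member in $S_t$ survive. There are at most $8|\Gamma|$ such ordered pairs, and for each of them $|F-F'|\le2\delta(E_t+1)$. Hence
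\[
|\mu(S_t)-\mu'(S_t)|\le(E_t+1)/10 .
\]
We also have $\mu(S_3)\ge|Z|$. Considering the discs of radius $5\sigma$ about the centers at which $E_{11}$ and $E_{19}$ are attained, we obtain
\[
\mu(S_{19})\ge\mu(S_3)+E_{11},\qquad\mu'(S_{26})\ge\mu'(S_{11})+E_{19}.
\]
Using the error bound at $t=19$ in the first case and at $t=11$ in the second, we find
\[
\mu'(S_{26})\ge|Z|+E_{11}-\frac{E_{19}+1}{10}\qquad\text{and}\qquad\mu'(S_{26})\ge|Z|+E_{19}-\frac{E_{11}+1}{10}.
\]
Whichever of $E_{11}$ and $E_{19}$ is larger, it follows that $\mu'(S_{26})\ge|Z|-1/10$.

Put $\varrho=26\sigma$ and give each zero unit mass. By the max-flow min-cut theorem, all but at most $1/10$ of the total mass can be sent to centers within distance $\varrho$ without exceeding $\mu'$ anywhere. Send the rest to the nearest centers. The resulting distribution $\mu''$, which is used only in the analysis, satisfies
\begin{equation}\label{close}
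|\mu''(S)-\mu'(S)|\le1/10\qquad\text{for every set }S .
\end{equation}

\emph{Rounding.} Call $c\in\Gamma_0$ heavy if $\mu'(D(c;2\varrho))\ge1/2$. By (\ref{close}), the center nearest to any zero is heavy. Also, every heavy $c$ lies within $3\varrho$ of a zero, so that $\mu''(D(c;4\varrho))\ge1$. Choose a maximal set $Y$ of heavy centers with mutual distances greater than $8\varrho$, and move all the mass of $\mu'$ and $\mu''$ to the nearest points of $Y$, breaking ties by a fixed rule. Then (\ref{close}) still holds, and $\mu''\ge1$ at each point of $Y$. Every zero is within $9\varrho$ of $Y$, so its mass now lies within $11\varrho$ of it.

Join two points of $Y$ if their distance is at most $22\varrho$. The mass of a zero lies in a single component of this graph, so each component has integer $\mu''$-mass. The vertices of a connected graph can be listed with consecutive ones at most three edges apart \cite{Sekanina}: traverse a spanning tree depth first, listing vertices of even depth on first arrival and the others on final departure. For a component listed in this way as $y_1,\dots,y_\ell$, put
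\[
K_i=\text{the integer nearest to }\mu'(\{y_1,\dots,y_i\}),\qquad K_i''=\mu''(\{y_1,\dots,y_i\}),
\]
with $K_0=K_0''=0$. We output $y_i$ with multiplicity $K_i-K_{i-1}\ge0$. These computations stay within the stated cost.

By (\ref{close}), $K_\ell=K_\ell''$ and $|K_i-K_i''|<1$, while $K_i''-K_{i-1}''\ge1$. Thus there are $n$ output points in all, and the interval $(K_{i-1},K_i]$ meets $(K_{j-1}'',K_j'']$ only if $|i-j|\le1$. The output is therefore obtained from $\mu''$ by moving mass at most one place along the list, i.e., by at most $66\varrho$. Altogether, we have a doubly stochastic matrix, indexed by the zeros and the output points, whose positive entries belong to pairs at distance at most $77\varrho=2002\sigma$. By Birkhoff's theorem its support contains a permutation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The case $p=z^n$ is trivial. Otherwise, Theorem~\ref{moduli}, with $k=n$ and $\eps/2$ in place of $\eps$, gives $r_n\le\tilde r\le2r_n$ with probability at least $1-\eps/2$. Apply Lemmas~\ref{local} and~\ref{assemble} to $\tilde r^{-n}p(\tilde rz)$ and scale back. Since $2002\sigma\le\eps/2$, part (a) holds with $r=\eps\tilde r/2$. Part (b) follows because $D(\tilde z_i;r)$ contains $z_i$ and lies within $2r$ of it.
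\end{proof}

Taking $\eps=2^{-b}$, with $2\le b\le(\log_2n)/A$, we obtain all zeros within $2^{-b}r_n$ in $\OO(nb)$ operations, i.e., with a bounded number of operations per zero and per bit of accuracy.

For fixed $\eps\le1/4$ the order $n$ is optimal. The only correct output for $z^n$ consists of $n$ copies of the origin, and it is incorrect for every $z^n-z^j$ with $0\le j<n$. An algorithm that succeeds with probability at least $3/4$ on every input must therefore, when run on $z^n$, read each of $a_0,\dots,a_{n-1}$ with probability at least $1/2$. The same argument applies to Theorem~\ref{moduli} with $k=n$.

\section{Comparisons}

We first justify the statement made about the squared companion matrix. For even $n\ge4$, the two bounds in \cite[Theorem~3.1]{Melman} are at least the square root of the spectral radius of the trailing $2\times2$ block of $C^2(p)$. The determinant of this block is $a_{n-2}^2-a_{n-1}a_{n-3}$. For $p=(z-1)^n$ it equals $n^2(n^2-1)/12$, so both bounds are at least $n/2$, although $r_n=1$. Cauchy's bound is at least $n$ for the same polynomial.

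Table~\ref{table} lists worst-case guarantees and operation counts for fixed $\eps$, based on the classical fast Fourier transform. The recent faster transforms in exact arithmetic \cite{OpenAI,YL} lower the exponents of $\log n$ slightly, but leave those counts superlinear.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
Method & Information obtained & Operations & Type\\ \hline
Newton polygon \cite{Ostrowski} & all $r_k$ within a factor $2n$ & $\OO(n)$ & deterministic\\
Power sums \cite{Pan00,Turan} & $r_n$ within a factor $1+\eps$ & $\OO(n\log n)$ & deterministic\\
Root squaring \cite{Schoenhage} & all $r_k$ within a factor $1+\eps$ & $\OO(n\log n\log\log n)$ & deterministic\\
Splitting \cite{Pan02} & all zeros within $\eps r_n$ & $\OO(n\log^4n)$ & deterministic\\
Theorem~\ref{moduli} & one $r_k$ within a factor $1+\eps$ & $\OO(n)$ & randomized\\
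Theorem~\ref{main} & all zeros within $\eps r_n$ & $\OO(n)$ & randomized
\end{tabular}
\caption{Cost of localization for an arbitrary polynomial and fixed $\eps$.}
\label{table}
\end{table}

The earlier algorithms retain advantages of other kinds. Those of \cite{BSSY,Pan02} are deterministic, remain efficient at very high precision, and come with bounds on their bit complexity. That of Moroz \cite{Moroz} has nearly linear bit complexity for well-conditioned polynomials. Our constants are large, and we have not implemented the method. We do not know whether a linear operation count is possible without randomization, or whether the factor $\log(1/\eps)$ can be reduced.

\end{document}
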